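# Phase Retrieval of a Gaussian Signal below Measurement Ratio Two: Error Bounds over All Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In phase retrieval, a signal of $N$ complex entries is estimated from the moduli of $M$ linear measurements. Zhang [1] compared the HIO and GEC algorithms for a complex Gaussian signal and a normalized sensing matrix. The state evolution of [1] indicates that GEC cannot recover the signal when the ratio $\delta=M/N$ is below 2, however good the initialization is.

Later work treats particular ensembles. For Haar matrices, $\delta<2$ and any fixed positive noise level, Dudeja, Ma and Maleki [2] proved that no estimator is correlated with the signal. Maillard et al. [3] computed thresholds for invariant ensembles, partly by the replica method. Ma, Xu and Maleki [4] proved converses for real invariant matrices, for Lipschitz decoders and for bounded noise sensitivity.

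For arbitrary matrices, the known results concern exact recovery. The least number of measurements that determines almost every signal is $2N$ [5]–[7]. Such dimension counts do not bound the error. A single smooth measurement can determine two Gaussian variables to any accuracy, by adding a tiny multiple of one to a smoothed staircase function of the other. The familiar benchmark for the error is that of real-linear measurements, whose mean squared error (MSE) per entry is $1-\delta/2$ [8].

This note asks how far the failure below $\delta=2$ can be reduced by choosing both the matrix and the estimator. For a complex Gaussian signal and noiseless, nonadaptive measurements, we prove three results.

- **Lower bound.** For every sequence of matrices with $M/N\to\delta<2$, every estimator has asymptotic MSE at least $10^{-8}(2-\delta)^3$. This holds even if the estimator is told which connected component of the solution set contains the signal.
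- **Sharpness.** For estimators that are told the component, the order $(2-\delta)^3$ is attained by column-orthonormal matrices when $1\le\delta<2$.
- **Moduli beat linear measurements.** Without that help, suitable ill-conditioned matrices give MSE $O((2-\delta)^{1+\alpha})$ for every $\alpha<1/9$. The gain over linear measurements is unbounded as $\delta\to2$.

The exact exponent for unaided estimators remains open.

## 2 System Model

Let $\boldsymbol x\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$, let $\boldsymbol A\in\mathbb C^{M\times N}$ be deterministic, and let

$$\boldsymbol y=|\boldsymbol{Ax}|,\qquad k=2N-M,\qquad 1\le k<2N. \tag{1}$$

The error is measured up to the global phase:

$$d(\boldsymbol x,\hat{\boldsymbol x})=\min_\theta\|\boldsymbol x-e^{i\theta}\hat{\boldsymbol x}\|. \tag{2}$$

The MSE is $\mathbb E\,d^2/N$.

Let $\Gamma(\boldsymbol x)$ be the connected component of $\{\boldsymbol x':|\boldsymbol{Ax}'|=|\boldsymbol{Ax}|\}$ that contains $\boldsymbol x$. A *local estimator* is a Borel function of $\boldsymbol x$ that is constant on every such component. Every Borel function of $\boldsymbol y$ is a local estimator. Lower bounds extend to random matrices and randomized algorithms by conditioning, provided their randomness is independent of $\boldsymbol x$.

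The letters $c,C$ denote absolute constants unless a dependence is shown.

## 3 The Lower Bound for All Sensing Matrices

**Theorem 1** *For every $\boldsymbol A$ and every local estimator,*

$$\mathbb P\Big(d(\boldsymbol x,\hat{\boldsymbol x})^2\le10^{-8}\,\frac{k^3}{N^2}\Big)\le CN^4\,2^{-k}. \tag{3}$$

We derive it from a statement about real quadratic maps.

**Theorem 2** *Let $F:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most 2, with $m\ge1$ and $k=n-m\ge1$. Let $X\sim\mathcal N(0,I_n)$. If $\hat X$ is a Borel function of $X$ that is constant on each connected component of each level set of $F$, then*

$$\mathbb P\Big(\|X-\hat X\|\le\frac{k^{3/2}}{1000\,n}\Big)\le5(n+1)^{5/2}\,2^{-k}. \tag{4}$$

Write $\varphi$ for the density of $X$, $J(x)$ for the Jacobian matrix of $F$, and $\omega=\det(JJ^T)^{1/2}$. Given $F(X)$, the law of $X$ has density proportional to $\varphi/\omega$ with respect to the $k$-dimensional area $\mathcal H^k$ on the level set. Accurate estimation therefore needs either high peaks of $\varphi/\omega$ or much area inside a small ball. Sections 3.2 and 3.3 exclude these two possibilities.

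### 3.1 The Gaussian Crofton Inequality

Let $\Sigma$ be a manifold of dimension $p+q$, with $p,q\le n$, and let $f,g:\Sigma\to\mathbb R^n$ be smooth. Define the density

$$\mu_{p,q}(f,g)=\sup_{U,U'}|d(Uf)\wedge d(U'g)|, \tag{5}$$

where $U\in\mathbb R^{p\times n}$ and $U'\in\mathbb R^{q\times n}$ have orthonormal rows.

Call a basis $(e_i)$ of a tangent space *adapted* if the vectors $df(e_i)$ are mutually orthogonal and so are the vectors $dg(e_i)$. Such a basis exists because two positive semidefinite forms can be diagonalized together. Put $\alpha_i=\|df(e_i)\|$ and $\beta_i=\|dg(e_i)\|$. For every set $I$ of $q$ indices, taking the normalized vectors as the rows of $U$ and $U'$ gives

$$\mu_{p,q}(f,g)(e_1,\dots,e_{p+q})\ge\prod_{i\notin I}\alpha_i\prod_{i\in I}\beta_i. \tag{6}$$

**Lemma 1** *Suppose that for all full-rank $G\in\mathbb R^{p\times n}$ and $G'\in\mathbb R^{q\times n}$, the map $(Gf,G'g)$ takes each value at no more than $D$ points with nonzero Jacobian. Then*

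$$\int_\Sigma e^{-(\|f\|^2+\|g\|^2)/2}\,\mu_{p,q}(f,g)\le5(p+1)(q+1)(2\pi)^{(p+q)/2}D. \tag{7}$$

This is a weighted form of the classical Crofton formula (compare [9]). Its proof is in Appendix A.

To bound $D$ we use Bernstein's theorem [10]. The number of nonsingular solutions of a square polynomial system with nonzero coordinates is at most the mixed volume of polytopes containing its Newton polytopes. The mixed volume is multilinear, and it equals the number of such solutions for a generic system. Our families of monomials are preserved by translating the variables, so the bound also covers solutions with zero coordinates.

### 3.2 The Peaks of the Density

**Lemma 2** *There is a measurable function $H$ on $\mathbb R^m$ such that, for every regular value $y$ of $F$,*

$$\sum_{\Gamma}\sup_{\Gamma}\frac{\varphi}{\omega}\le H(y),\qquad\text{and}\qquad\int H(y)\,dy\le5(n+1)^2\Big(\frac{9n}{k}\Big)^k. \tag{8}$$

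*The sum is over the connected components $\Gamma$ of $F^{-1}(y)$.*

This is a relative of Yomdin's quantitative Sard theorem [11]. The version with explicit dimension dependence in [12] has a factor exponential in $n$, and we need the smaller factor in (8).

**Proof.** For $\lambda\in\mathbb R^m$, put $\xi=J(x)^T\lambda$, and let $Q_\lambda$ be the Hessian of $\lambda\cdot F$. For a centre $z\in\mathbb R^n$, set

$$w=\exp\big(-(\|x-z\|^2+\|\xi\|^2)/2\big).$$

A Gaussian integral gives, whenever $\omega(x)>0$,

$$\frac{\varphi(x-z)}{\omega(x)}=(2\pi)^{-(n+m)/2}\int_{\mathbb R^m}w\,d\lambda. \tag{9}$$

For fixed $\lambda$, the function $w$ attains its maximum on each component of a regular level set. At a maximizer there is a multiplier $\nu\in\mathbb R^m$ with

$$x+Q_\lambda J(x)^T\lambda-J(x)^T\nu=z. \tag{10}$$

By Sard's theorem, almost every $z$ is a regular value of the left side. For such $z$, the solutions $(x,\lambda,\nu)$ form a manifold $\Sigma$ of dimension $2m$. Let $\pi=(F(x),\lambda):\Sigma\to\mathbb R^{2m}$, and define

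$$H_z(y)=(2\pi)^{-(n+m)/2}\int\sum_{\pi^{-1}(y,\lambda)}w\;d\lambda.$$

By (9), $H_z(y)\ge\sum_\Gamma\sup_\Gamma\varphi(x-z)/\omega(x)$. By the area formula,

$$\int H_z\,dy=(2\pi)^{-(n+m)/2}\int_\Sigma w\,|\mathrm{Jac}\,\pi|. \tag{11}$$

*The Jacobian.* We claim that

$$|\mathrm{Jac}\,\pi|\le2^k\mu_{m,m}(x-z,\xi). \tag{12}$$

Differentiating the identity $\lambda\cdot dF=\xi\cdot dx$ gives

$$\sum_jd\lambda_j\wedge dF_j=\sum_id\xi_i\wedge dx_i.$$

Evaluate both forms on an adapted basis for $(x-z,\xi)$. The matrix of the left form has determinant $(\mathrm{Jac}\,\pi)^2$. For any $t>0$, the matrix of the right form is $E^T\Omega E$. Here $\Omega$ is the standard symplectic matrix, which is orthogonal, and $E$ has the mutually orthogonal columns $(t\,dx(e_i),\,t^{-1}d\xi(e_i))$. This gives Wirtinger's inequality

$$(\mathrm{Jac}\,\pi)^2\le\prod_{i=1}^{2m}(t^2\alpha_i^2+t^{-2}\beta_i^2). \tag{13}$$

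Suppose the Jacobian is nonzero. Then no index has $\alpha_i=\beta_i=0$. Letting $t\to\infty$ and $t\to0$ shows that at most $m$ of the $\alpha_i$ vanish, and at most $m$ of the $\beta_i$. We can therefore order the basis and choose $t$ so that $\beta_i\le t^2\alpha_i$ for $i\le m$ and $\beta_i\ge t^2\alpha_i$ for $i>m$.

By orthogonality, at most $n$ of the $\alpha_i$ and at most $n$ of the $\beta_i$ are nonzero. So at most $2n-2m=2k$ indices have both nonzero. Hence (13) is at most $2^{2k}\prod_{i\le m}\alpha_i^2\prod_{i>m}\beta_i^2$, and (6) gives (12).

*The number of solutions.* Fixing $G(x-z)$ confines $x$ to an affine space of dimension $k$. Fixing $G'\xi$ gives $m$ equations, and (10) gives $n$ more. A point of $\Sigma$ at which $(G(x-z),G'\xi)$ has nonzero Jacobian is a nonsingular solution of this square system.

Let $\Delta_x,\Delta_\lambda,\Delta_\nu$ be the standard simplices in the three groups of variables, and let $\Pi=\mathrm{conv}(2\Delta_\lambda\cup\Delta_\nu)$. The first $m$ equations have Newton polytopes in $\Delta_x+\Delta_\lambda$. The other $n$ have Newton polytopes in $\Delta_x+\Pi$.

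In the expansion of the mixed volume, exactly $k$ equations must contribute $\Delta_x$. If $i$ of them belong to the first group, there remain $m-i$ copies of $\Delta_\lambda$ and $m+i$ copies of $\Pi$. A generic system of this type has $2^i$ solutions, since eliminating $\nu$ leaves $i$ quadrics on an affine space of dimension $i$. Thus

$$D\le\sum_i\binom mi\binom n{k-i}2^i\le2^k\binom{m+n}k\le\Big(\frac{4en}k\Big)^k. \tag{14}$$

Combining (7), (11), (12) and (14) gives

$$\int H_z\,dy\le5(m+1)^2\Big(\frac{8en}{\sqrt{2\pi}\,k}\Big)^k,$$

and $8e/\sqrt{2\pi}<9$. Take $H=\liminf H_z$ along a sequence of regular values $z\to0$, and apply Fatou's lemma. ∎

### 3.3 The Area near the Signal

For $R>0$, define

$$V(a)=\mathcal H^k\{b:\ F(b)=F(a),\ \omega(b)>0,\ \|a-b\|\le2R\}.$$

**Lemma 3** *For every $R>0$,*

$$\mathbb E\,V(X)\le5(n+1)^3\Big(\frac{17R}{\sqrt k}\Big)^k\exp\big(R\sqrt n+10(nR)^{2/3}\big). \tag{15}$$

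**Proof.** Write $a=u+h$ and $b=u-h$. We use the polarization identity $F(a)-F(b)=2J(u)h$, which is standard in phase retrieval [6]. The set

$$\Sigma=\{(u,h):J(u)h=0,\ \omega(u-h)>0\}$$

is a manifold of dimension $n+k$. Its defining equations have full rank, and $a$ is a submersion on it. By Fubini's theorem,

$$\mathbb E\,V(X)=\int_\Sigma\varphi(a)\,\mathbf 1\{\|h\|\le R\}\,\Theta.$$

At each point the density is $\Theta=2^k|da\wedge d(Uh)|$, where the rows of $U$ are an orthonormal basis of $\ker J(b)$.

*A pointwise bound.* Take an adapted basis for $(u,h)$, ordered so that $\beta_i/\alpha_i$ decreases. At most $n$ of the $\alpha_i$ are nonzero, so $\alpha_1=\dots=\alpha_k=0$. Hadamard's inequality gives

$$\Theta\le2^k\prod_{i=1}^{n+k}(\alpha_i+2\beta_i).$$

For $0\le j\le m$, put $P_j=\prod_{i\le k+j}\beta_i\prod_{i>k+j}\alpha_i$. By (6), $P_j\le\mu_{n-j,k+j}(u,h)$. We claim that for all positive $t_1,\dots,t_m$,

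$$\prod_{i=1}^{n+k}(\alpha_i+2\beta_i)\le2^k\prod_{i=1}^m(1+2t_i)\cdot\max_{0\le j\le m}\frac{P_j}{t_1\cdots t_j}. \tag{16}$$

Since at most $n$ of the $\beta_i$ are nonzero, we have $\beta_i=0$ for $i>n$. By continuity, we may assume that $s_i=\beta_{k+i}/\alpha_{k+i}$ is finite and positive for $1\le i\le m$. The left side of (16) is then $2^kP_0\prod_i(1+2s_i)$, and $P_j=P_0s_1\cdots s_j$. Convexity of $z\mapsto\log(1+2e^z)$ gives

$$\sum_i\log\frac{1+2s_i}{1+2t_i}\le\sum_i\frac{2s_i}{1+2s_i}\log\frac{s_i}{t_i}\le\max_{0\le j\le m}\sum_{i\le j}\log\frac{s_i}{t_i}.$$

The last step is summation by parts, because the weights $2s_i/(1+2s_i)$ decrease and lie in $[0,1]$. This proves (16).

*Integration.* Fix $j$, and put $p=n-j$, $q=k+j$ and $\eta=R/\sqrt n$. Apply Lemma 1 with $f=u/\sqrt{1+\eta}$ and $g=\sqrt q\,h/R$.

Fixing $Gf$ and $G'g$ confines $u$ and $h$ to affine spaces of dimensions $j$ and $m-j$. The $m$ equations $J(u)h=0$ are affine in each of $u$ and $h$. Hence $D\le\binom mj$.

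When $\|h\|\le R$, we have $\|g\|^2\le q$ and $\|a\|^2\ge\|f\|^2-R^2/\eta$. Also $(1+\eta)^{n/2}e^{R^2/(2\eta)}\le e^{R\sqrt n}$. Therefore

$$\begin{aligned}\int_\Sigma\varphi(a)\mathbf 1\{\|h\|\le R\}\,\mu_{p,q}(u,h)&\le5(n+1)^2e^{R\sqrt n}(2\pi)^{k/2}\binom mj\Big(R\sqrt{e/q}\Big)^q\\&\le5(n+1)^2e^{R\sqrt n}\Big(R\sqrt{2\pi e/k}\Big)^k\prod_{i\le j}\frac{2nR}{i^{3/2}}.\end{aligned}$$

Choose $t_i=2nR\,i^{-3/2}$ in (16), and bound the maximum by the sum of its $m+1$ terms. Finally,

$$\sum_i\log(1+2t_i)\le(4nR)^{2/3}\int_0^\infty\log(1+z^{-3/2})\,dz=\frac{2\pi}{\sqrt3}(4nR)^{2/3}\le10(nR)^{2/3}.$$

Since $4\sqrt{2\pi e}<17$, we obtain (15). ∎

### 3.4 The Proofs of Theorems 1 and 2

**Proof of Theorem 2.** We first reduce to the case $\omega\not\equiv0$. Suppose the maximal rank of $J$ is $m'<m$. Keep $m'$ components of $F$ whose gradients are independent at some point. Add $m-m'$ coordinate functions so that the rank at that point becomes $m$. On a regular level set of the new map, the kept gradients span all rows of $J$, so the original $F$ is locally constant there. Thus $\hat X$ is constant on the components of the regular level sets of the new map, which is all that we use.

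Now $\omega>0$ almost everywhere, so $F(X)$ has a density. By Sard's theorem, $F(X)$ is almost surely a regular value. Let $S$ be the set of points $x$ such that $F(x)$ is a regular value and $\|x-\hat X(x)\|\le R$.

For a component $\Gamma$, the set $S\cap\Gamma$ lies in one ball of radius $R$. Hence $V(x)\ge\mathcal H^k(S\cap\Gamma)$ for $x\in S\cap\Gamma$, and also $V(x)>0$. The coarea formula gives

$$\mathbb E\,\frac{\mathbf 1_S(X)}{V(X)}=\int\sum_\Gamma\int_{S\cap\Gamma}\frac{\varphi}{\omega V}\,d\mathcal H^k\,dy\le\int H(y)\,dy.$$

By the Cauchy–Schwarz inequality and Lemmas 2 and 3,

$$\mathbb P(X\in S)^2\le25(n+1)^5\Big(\frac{153\,nR}{k^{3/2}}\Big)^k\exp\big(R\sqrt n+10(nR)^{2/3}\big).$$

For $R=k^{3/2}/(1000n)$, the right side is at most $25(n+1)^5(0.153\,e^{0.101})^k$, and $0.153\,e^{0.101}<1/4$. ∎

**Proof of Theorem 1.** Regard $X=\sqrt2\,\boldsymbol x$ as a real vector of dimension $n=2N$, and let $F$ be the vector of squared moduli. Put $R=k^{3/2}/(1000n)$. The event in (3) implies $\sqrt2\,d(\boldsymbol x,\hat{\boldsymbol x})\le R/2$.

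Outside an event of probability $e^{-2n}\le2^{-k}$, we have $\|X\|\le3\sqrt n$. Then one of $\lceil6\pi\sqrt n/R\rceil=O(N^{3/2})$ equally spaced angles $\theta$ satisfies $\|X-\sqrt2e^{i\theta}\hat{\boldsymbol x}\|\le R$. Apply Theorem 2 to each angle and add the bounds. ∎

Theorem 2 also covers the informed initialization of [1]. Suppose the estimator is given $\boldsymbol x+\sqrt{v_0}\,\boldsymbol w$, where $\boldsymbol w\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ is independent of $\boldsymbol x$. Conditionally, the signal is Gaussian with variance $v_0/(1+v_0)$ per entry, and an affine change of variables keeps $F$ quadratic. Hence, except with probability $CN^{5/2}2^{-k}$,

$$\|\boldsymbol x-\hat{\boldsymbol x}\|^2\ge10^{-8}\,\frac{v_0}{1+v_0}\,\frac{k^3}{N^2}. \tag{17}$$

## 4 The Column-Orthonormal Matrix That Attains the Bound

**Theorem 3** *For $2\le k\le N$, there is a matrix with $\boldsymbol A^H\boldsymbol A=\boldsymbol I$ such that*

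$$\mathbb E\sup_{\boldsymbol x'\in\Gamma(\boldsymbol x)}d(\boldsymbol x,\boldsymbol x')^2\le C\,\frac{k^3}{N^2}. \tag{18}$$

*In particular, some local estimator has $\mathbb E\,d^2\le Ck^3/N^2$.*

**Proof.** If $\boldsymbol A^H\boldsymbol A=\boldsymbol I$, then $\Gamma(\boldsymbol x)$ is compact and lies on the sphere of radius $\|\boldsymbol x\|$. So the supremum in (18) is at most $2\|\boldsymbol x\|^2$. By semialgebraic triviality [13], the relation $\boldsymbol x'\in\Gamma(\boldsymbol x)$ is semialgebraic. The supremum is therefore measurable, and the lexicographically first point of $\Gamma(\boldsymbol x)$ is a local estimator.

Let $K=\lfloor(N-1)/(k-1)\rfloor$, so that $K\ge N/(2k)$. If $K=1$, the bound $2\|\boldsymbol x\|^2$ already gives (18). Assume $K\ge2$.

*The matrix.* Write $\boldsymbol x=(x_0,\dots,x_{N-1})$. Split $\{1,\dots,N-1\}$ into $k-1$ blocks, each of size at least $K$. Choose one index $j$ in each block. For every other index $i$ of that block, let $\boldsymbol B$ have the row $\boldsymbol x\mapsto x_0+\eta(x_i-x_j)$. There are $N-k$ such rows. For small $\eta>0$, define

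$$\boldsymbol A=\begin{pmatrix}(\boldsymbol I-\eta^2\boldsymbol B^H\boldsymbol B)^{1/2}\\ \eta\boldsymbol B\end{pmatrix}. \tag{19}$$

This matrix has $2N-k$ rows and orthonormal columns.

*The limit $\eta\to0$.* Rotate the global phase so that $x_0>0$. The other entries remain independent and $\mathcal{CN}(0,1)$.

Any solution $\boldsymbol x'$ has $|x_i'|=|x_i|+O(\eta^2)$. After rotating it so that $x_0'>0$, the rows of $\boldsymbol B$ give $\mathrm{Re}(x_i'-x_j')=\mathrm{Re}(x_i-x_j)+O(\eta)$. For fixed $\boldsymbol x$, these estimates are uniform in $\boldsymbol x'$.

The rotated components are connected compact sets containing $\boldsymbol x$. Each of their Hausdorff limits is therefore a connected subset of

$$S_0=\{\boldsymbol x':\ x_0'=x_0,\ |x_i'|=|x_i|,\ \mathrm{Re}(x_i'-x_i)\text{ is constant on each block}\}.$$

Let $r_0$ be the largest distance from $\boldsymbol x$ to a point of its component in $S_0$. By the reverse Fatou lemma, the upper limit of the left side of (18) is at most $\mathbb E\,r_0^2$.

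*One block.* Consider a block of size $K'\ge K$. Write $x_i=p_i+\sqrt{-1}\,q_i$, with argument $\theta_i$. On $S_0$ we have $p_i'=p_i+t$, where

$$-\min_l(|x_l|+p_l)\le t\le\min_l(|x_l|-p_l).$$

Let $s_i$ be the larger of these two minima when the index $i$ is left out. Then $|t|\le s_i$, and $s_i$ is independent of $x_i$.

For $z\le1$, we have $\mathbb P(|x_l|\pm p_l\le z)\ge c\sqrt z$. Together with the Gaussian tail of $|x_l|$, this gives

$$\mathbb E\,s_i^{3/2}=O(K'^{-3}),\qquad\mathbb E\,s_i^2=O(K'^{-4}).$$

Next, $|q_i'^2-q_i^2|\le b_i$, where $b_i=2s_i|x_i|$. If $q_i^2>b_i$, then $q_i'$ never vanishes and keeps its sign on the component. In that case $|q_i'-q_i|\le b_i/|q_i|$. Otherwise $|q_i'-q_i|\le3\sqrt{b_i}$. In both cases,

$$|x_i'-x_i|^2\le s_i^2+9\min\Big(2s_i|x_i|,\ \frac{4s_i^2}{\sin^2\theta_i}\Big).$$

Since $\mathbb P(|\sin\theta_i|\le z)\le z$, we have $\mathbb E\min(a^2,b^2/\sin^2\theta_i)\le2ab$ for constants $a,b>0$. Each coordinate thus contributes $O(K'^{-3})$, and each block contributes $O(K^{-2})$. Hence $\mathbb E\,r_0^2=O(k/K^2)=O(k^3/N^2)$, and a sufficiently small $\eta$ gives (18). ∎

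Theorems 1 and 3 determine the best error of local estimators up to constants, for large $N$ and $5\log_2N\le k\le N$. They also show that the exponent in Theorem 1 cannot be improved.

## 5 The Matrix That Outperforms Linear Measurements

We now consider estimators that see only $\boldsymbol y$. Any $M$ linearly independent real-linear measurements leave a total squared error of exactly $k/2$. Moduli can do much better.

**Theorem 4** *For every $\alpha<1/9$ there is $C_\alpha$ with the following property. For all $N$ and $1\le k<2N$, there are a matrix $\boldsymbol A\in\mathbb C^{(2N-k)\times N}$ and an estimator $\hat{\boldsymbol x}(\boldsymbol y)$ such that*

$$\mathbb E\,d(\boldsymbol x,\hat{\boldsymbol x})^2\le C_\alpha\,k\,(k/N)^{\alpha}. \tag{20}$$

The idea is to arrange that the missing coordinate is an extreme eigenvalue of a random matrix. Eigenvalue rigidity then predicts it without a measurement.

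Write $\mathrm{mmse}(X|Y)=\mathbb E\|X-\mathbb E[X|Y]\|^2$. If $Y_\eta\to Y$ almost surely, then

$$\limsup\mathrm{mmse}(X|Y_\eta)\le\mathrm{mmse}(X|Y). \tag{21}$$

To see this, approximate $\mathbb E[X|Y]$ in $L^2$ by a bounded continuous function of $Y$, and use dominated convergence.

We use real maps of the form

$$F(u)=\Big(Lu,\ \sum_{j=1}^r\ell_j(u)^2\,a_j\Big), \tag{22}$$

where $L$ is a matrix, the $\ell_j$ are linear forms and the $a_j$ are vectors. Lemmas 4 and 5 introduce auxiliary variables, in the spirit of the degree reductions for polynomial maps in [14], [15].

### 5.1 The Simulation of a Quadratic Map by Moduli

**Lemma 4** *Let $F:\mathbb R^n\to\mathbb R^m$ have the form (22), let $u\sim\mathcal N(0,I_n)$, and let $N\ge1+n+r$. For every $\varepsilon>0$, there are a matrix with $2N-1-(n-m)$ rows and an estimator $\hat{\boldsymbol x}(\boldsymbol y)$ such that*

$$\mathbb E\,d^2\le\tfrac12\,\mathrm{mmse}(u|F(u))+\varepsilon.$$

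**Proof.** Rotate the global phase so that $x_0=\rho>0$. Write the rotated signal as $(\rho,\zeta,w,x^{\rm rest})$, with $\zeta\in\mathbb C^n$ and $w\in\mathbb C^r$. Put $z_j=\ell_j(\zeta)+\sqrt\eta\,w_j$. There are three kinds of measurement.

1. Measure $|x_0|=\rho$.
2. Measure $|x_0+\eta^2\ell|$ for complex linear forms $\ell$, using $x_0$ as a holographic reference. This gives $\mathrm{Re}\,\ell+O(\eta^2)$. Choose the forms so that $\mathrm{Re}\,\ell$ runs through the coordinates of $\mathrm{Re}\,\zeta$, $\mathrm{Im}\,w$, $\mathrm{Re}\,x^{\rm rest}$, $\mathrm{Im}\,x^{\rm rest}$, $L\,\mathrm{Im}\,\zeta$ and $\sum_j(\mathrm{Re}\,z_j)a_j$.
3. Measure $|x_0+\eta z_j|$ for each $j$. This gives

$$s_j=\frac{|\rho+\eta z_j|-\rho}{\eta}=\mathrm{Re}\,z_j+\frac{\eta\,(\mathrm{Im}\,z_j)^2}{2\rho}+O(\eta^2).$$

The number of rows is $1+n+r+2(N-1-n-r)+m+r=2N-1-(n-m)$. As $\eta\to0$,

$$\frac{s_j-\ell_j(\mathrm{Re}\,\zeta)}{\sqrt\eta}\to\mathrm{Re}\,w_j,\qquad\frac{2\rho}\eta\sum_j(s_j-\mathrm{Re}\,z_j)\,a_j\to\sum_j\ell_j(\mathrm{Im}\,\zeta)^2a_j.$$

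The errors of order $\eta^2$ in the second kind of measurement do not affect these limits.

So a function of $\boldsymbol y$ converges almost surely to $F(\mathrm{Im}\,\zeta)$ together with all real coordinates other than $\mathrm{Im}\,\zeta$. Those coordinates are independent of $\mathrm{Im}\,\zeta\sim\mathcal N(0,I/2)$, and each component of $F$ is homogeneous. The lemma follows from (21). ∎

### 5.2 The Quadratic Map with One Missing Output

We use the rigidity theorem of Erdős, Yau and Yin [16, Theorem 2.2] in the following form. Consider a real symmetric $K\times K$ matrix with independent centred entries on and above the diagonal. Assume that the variances are comparable to $1/K$ and sum to 1 in each row, and that the standardized entries are uniformly subexponential. Let $\gamma_j$ be the $j/K$ quantile of the semicircle law on $[-2,2]$. Then for each $\varepsilon>0$, with probability $1-O(K^{-3})$, the $j$-th smallest eigenvalue is within $K^{-2/3+\varepsilon}$ of $\gamma_j$ for all $j$. Note that $\gamma_j+2\asymp(j/K)^{2/3}$.

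**Lemma 5** *For every $\varepsilon>0$ and all large $K$, there is a map $F:\mathbb R^n\to\mathbb R^{n-1}$ of the form (22) with $n+r\le CK^3\log^2K$ and*

$$\mathrm{mmse}(u|F(u))\le K^{-1/3+\varepsilon},\qquad u\sim\mathcal N(0,I_n).$$

**Proof.** Let $Z$ be a symmetric $K\times K$ matrix with independent Gaussian entries, of variance 1 on the diagonal and $1/2$ above it. In the Frobenius norm, $Z$ is a standard Gaussian vector. Let $v=(v_0,v_1,\dots,v_K)$ be an independent standard Gaussian vector, with $v_0\in\mathbb R$ and $v_i\in\mathbb R^K$. Put $\sigma=\mathrm{sign}\,v_0$.

*A rational shift.* We will shift the spectral edge of $Z$ to zero. The map (22) has no constant available for this purpose, so we build the shift from $v$ by the quadrature approximation of the square root [17].

Let $h=1/\log K$, and let $b_l=e^{lh}$ for integers $|l|\le\lceil10\log^2K\rceil$. Define

$$\kappa_{il}=\frac{v_0}{v_0^2+b_l^2\|v_i\|^2},\qquad\Lambda_i=\frac{2\sqrt2\,h}\pi\sum_lb_l\,\kappa_{il}\|v_i\|^2,\qquad\Lambda=\mathrm{diag}(\Lambda_i). \tag{23}$$

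With $z_i=\log(\|v_i\|/|v_0|)$, this reads

$$\Lambda_i=\sqrt2\,\sigma\|v_i\|\cdot\frac h\pi\sum_l\mathrm{sech}(lh+z_i).$$

By Poisson summation, $\frac h\pi\sum_{l\in\mathbb Z}\mathrm{sech}(lh+z)=1+O(e^{-\pi^2/h})$ uniformly in $z$. With probability $1-O(K^{-3})$, the numbers $|v_0|$ and $\|v_i\|$ all lie in $[K^{-4},K]$. Then $|z_i|\le5\log K$, and the omitted terms contribute $O(K^{-5})$. Therefore

$$\Lambda_i=\sqrt2\,\sigma\|v_i\|+O(K^{-4}). \tag{24}$$

*The estimator.* Suppose for now that we observe $v$ and the traceless part $Y$ of $Z^2+\Lambda Z+Z\Lambda$. Let $\theta_1\le\dots\le\theta_K$ be the eigenvalues of $W=\sigma(Z+\Lambda)$, and let $\theta_*=\min_j|\theta_j|$.

The observations determine $W^2$ up to a multiple of $I$. Subtracting the smallest eigenvalue, they determine $W^2-\theta_*^2I$. The estimator $\hat Z=\sigma(W^2-\theta_*^2I)^{1/2}-\Lambda$ has error

$$\|\hat Z-Z\|_F^2=\sum_j\Big(\sqrt{\theta_j^2-\theta_*^2}-\theta_j\Big)^2. \tag{25}$$

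Consider

$$W_0=\sigma Z+\sqrt2\,\mathrm{diag}(\|v_i\|-\mathbb E\|v_i\|).$$

Its entries are independent, centred and uniformly subgaussian. The variances in each row sum to a common value $a^2=K/2+O(1)$, so the rigidity theorem applies to $W_0/a$. Also $\sqrt2\,\mathbb E\|v_i\|=2a+O(K^{-1/2})$. By (24), $W=W_0+2aI+O(K^{-1/2})$ in operator norm. Thus, with probability $1-O(K^{-3})$, for all $j$,

$$\theta_j=a(\gamma_j+2)+O(K^{-1/6+\varepsilon}),\qquad a(\gamma_j+2)\asymp j^{2/3}K^{-1/6}.$$

In particular, $\theta_*\le|\theta_1|=O(K^{-1/6+\varepsilon})$. We split the sum (25) in two parts.

- For $j\le K^{2\varepsilon}$, each term is at most $4\theta_j^2=O(K^{-1/3+4\varepsilon})$.
- For larger $j$, we have $\theta_j\ge cj^{2/3}K^{-1/6}$. Each term is at most $\theta_*^4/\theta_j^2=O(K^{-1/3+4\varepsilon}j^{-4/3})$.

The sum is $O(K^{-1/3+6\varepsilon})$. Now project $\hat Z$ onto the Frobenius ball of radius $2K$. This does not increase the error when $\|Z\|_F\le2K$, and the exceptional events then contribute $O(K^{-1})$ to the expectation. Since $\varepsilon$ is arbitrary,

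$$\mathrm{mmse}(Z|v,Y)\le K^{-1/3+o(1)}. \tag{26}$$

*The quadratic outputs.* For each triple $(i,j,l)$, add independent standard Gaussian variables $s_{ijl}\in\mathbb R$ and $w_{ijl}\in\mathbb R^K$. Define the $K\times K$ matrix

$$T_{ij}=\frac{2\sqrt2\,h}\pi\sum_lb_l\,v_i\cdot w_{ijl}.$$

For $\tau>0$, let $F$ have the following outputs:

- the vector $v$;
- for each $(i,j,l)$, the scalar $v_0s_{ijl}+b_l\,v_i\cdot w_{ijl}$ and the vector $v_0w_{ijl}-b_ls_{ijl}v_i+\tau Z_{ij}v_i$;
- the traceless part of $\tau Z^2-T-T^T$.

There is exactly one output fewer than there are variables. The numbers of variables and of quadratic monomials are both $O(K^3\log^2K)$. Each monomial is a difference of two squares, so $F$ has the form (22) with the stated size.

The second group of outputs equals $D(s_{ijl},w_{ijl})+\tau Z_{ij}(0,v_i)$, where

$$D=\begin{pmatrix}v_0&b_lv_i^T\\-b_lv_i&v_0I\end{pmatrix}.$$

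The matrix $D$ is known. It is invertible because it is $v_0I$ plus a skew-symmetric matrix. Applying $D^{-1}$ gives the known quantities

$$\tilde s_{ijl}=s_{ijl}+O(\tau),\qquad\tilde w_{ijl}=w_{ijl}+\tau Z_{ij}\kappa_{il}v_i.$$

Form $\tilde T$ from $\tilde w$ in the same way as $T$ is formed from $w$. By (23), $\tilde T-T=\tau\Lambda Z$. Adding the traceless part of $\tilde T+\tilde T^T$ to the last output therefore gives $\tau Y$.

As $\tau\to0$, a function of the outputs converges almost surely to $(v,s,w,Y)$. The lemma follows from (21) and (26). ∎

**Proof of Theorem 4.** For $k=1$, apply Lemma 4 with the empty map. Let $k\ge2$. If $N/k$ is bounded in terms of $\alpha$, then $\hat{\boldsymbol x}=\boldsymbol 0$ satisfies (20).

Otherwise, choose the largest $K$ with $(k-1)CK^3\log^2K\le N-1$. Apply Lemma 4 to the direct sum of $k-1$ copies of the map in Lemma 5. The matrix has $2N-k$ rows, and the error can be made at most $kK^{-1/3+\varepsilon}$. For $\varepsilon$ small and $N/k$ large in terms of $\alpha$, this is at most $k(k/N)^\alpha$. ∎

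## 6 Comparison

The table lists the asymptotic MSE per entry for fixed $1\le\delta<2$. The last two rows are optimized over the matrix.

| Measurements and estimator | MSE |
|---|---|
| Real-linear measurements | $1-\delta/2$ |
| Moduli, estimator sees only $\boldsymbol y$ | between $c(2-\delta)^3$ and $C_\alpha(2-\delta)^{1+\alpha}$, for all $\alpha<1/9$ |
| Moduli, local estimator | between $c(2-\delta)^3$ and $C(2-\delta)^3$ |

The threshold $\delta=2$ of [1] therefore cannot be lowered by any matrix or algorithm, even if only a vanishing MSE is required.

Slightly fewer than $2N$ moduli can still give a very accurate estimate. By Theorem 4, the *total* squared error can tend to zero with $M=2N-\lfloor N^\beta\rfloor$ for any $0\le\beta<1/10$. By Theorem 1, this is impossible for $2/3\le\beta\le1$.

Two questions remain unresolved. The first is the exponent in the second row, which lies between $10/9$ and $3$. The second is whether Theorem 4 holds with column-orthonormal matrices. Both of our constructions use very small parameters, and we make no claim about their stability under noise.

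## A The Proof of the Gaussian Crofton Inequality

Let $\varphi_p$ be the standard Gaussian density on $\mathbb R^p$. By the area formula,

$$\int_\Sigma\varphi_p(Gf)\,\varphi_q(G'g)\,|d(Gf)\wedge d(G'g)|\le D. \tag{27}$$

Take $G$ and $G'$ to be independent standard Gaussian matrices. We bound the expected integrand from below at a fixed point of $\Sigma$.

Put $a=(1+\|f\|^2)^{-1/2}$. Weighting the law of $G$ by $\varphi_p(Gf)$ produces the factor $(2\pi)^{-p/2}a^p$. It also multiplies the column of $G$ in the direction of $f$ by $a$.

By the Cauchy–Binet formula, the Jacobian is an affine function $P+Q$ of that column, where $Q$ is the linear part. By symmetry,

$$\mathbb E|P+aQ|=\mathbb E\max(|P|,a|Q|)\ge a\,\mathbb E|P+Q|.$$

The same argument applies to $G'$. So the expected integrand is at least

$$(2\pi)^{-(p+q)/2}(1+\|f\|^2)^{-(p+1)/2}(1+\|g\|^2)^{-(q+1)/2}\;\mathbb E|d(Gf)\wedge d(G'g)|. \tag{28}$$

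Fix $U$ and $U'$ with orthonormal rows. The form $d(Gf)$ is multilinear in the independent rows of $G$. Its conditional expectation given $GU^T$ is therefore $\det(GU^T)\,d(Uf)$. By Jensen's inequality,

$$\mathbb E|d(Gf)\wedge d(G'g)|\ge m_p\,m_q\,\mu_{p,q}(f,g). \tag{29}$$

Here $m_p$ is the mean absolute determinant of a $p\times p$ standard Gaussian matrix. This determinant is, in absolute value, a product of independent chi variables with $1,\dots,p$ degrees of freedom. Hence

$$m_p=2^{p/2}\,\frac{\Gamma((p+1)/2)}{\Gamma(1/2)}=\mathbb E|\chi|^p,\qquad\chi\sim\mathcal N(0,1).$$

Restricting the next expectation to $|\chi|\le1$ gives

$$m_p(1+\|f\|^2)^{-(p+1)/2}=\mathbb E\big[|\chi|^pe^{-\chi^2\|f\|^2/2}\big]\ge\sqrt{\frac2{\pi e}}\;\frac{e^{-\|f\|^2/2}}{p+1}. \tag{30}$$

The same holds for $g$. Since $2/(\pi e)>1/5$, inequalities (27)–(30) give (7). ∎
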